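# Correlation-Robust Auctions with Noisy Marginals: Errors Do Not Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has an estimate of each of $n$ agents' value distributions, accurate to $\varepsilon$ in total variation distance, and knows nothing about how the values are correlated. Makur et al. ([MMPT23], NeurIPS 2023) show that the estimation errors cost $O(n\varepsilon H)$ in worst-case revenue, where $H$ bounds the welfare. We ask whether a well-chosen mechanism has to pay for all $n$ errors. For a single item, it pays for at most two. Every truthful auction can be repaired, with no loss at the estimates and no knowledge of $\varepsilon$, so that its guarantee drops by at most $2\varepsilon H$. This holds for arbitrary asymmetric marginals, even under Kolmogorov distance, and is optimal up to the factor $2$. We further show that (i) $\Theta(\eta^{-2}\log n)$ samples per agent are necessary and sufficient to learn a correlation-robust auction to within $\eta H$; (ii) for $m\ge 4$ items and additive agents, the best bound on the regret that is independent of $n$ lies between orders $\varepsilon^{1/(m-2)}H$ and $\varepsilon^{1/(m+2)}H$; and (iii) with $O(\log n)$ items, no mechanism avoids the factor $n$.

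## 1 Introduction

A seller who designs an auction from data faces two kinds of uncertainty. She can only estimate the distribution of each agent's value, and she often cannot estimate the dependence between agents at all. The correlation-robust framework [Car17, GL18, BGLT19] addresses the second problem. It takes the marginals as given and evaluates a mechanism by its *guarantee*, the lowest expected revenue over all joint distributions with those marginals.

Makur, Mertzanidis, Psomas and Terzoglou [MMPT23, Theorem 4] bring in the first problem. They show that if each of the $n$ marginals is wrong by $\varepsilon$ in total variation (TV) distance, then an $\alpha$-approximate mechanism stays $\alpha$-approximate up to an additive $(1+\alpha)n\varepsilon V$, where $V$ is the range of the objective. This bound is vacuous once there are $1/\varepsilon$ agents.

The factor $n$ looks unavoidable. It is necessary when agents are independent. Here the dependence is adversarial, so the errors can be arranged to affect every realized profile, and to fall on whichever agent matters most in that profile. In this work we show that the seller can nevertheless remove the factor $n$ entirely.

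**Our Contributions.** Our main result, in Section 3.1, concerns one item with values in $[0,H]$. Given any marginals and any truthful mechanism, there is a truthful mechanism whose guarantee is at least as large, and whose loss under any other marginals is at most *$H$ times the sum of the two largest errors* (**Theorem 1**). The errors may be measured in Kolmogorov distance. In particular, some exactly optimal mechanism is robust at all error levels at once, and the optimal guarantee is $2H$-Lipschitz in the largest error.

The proof studies the dual solutions that certify a guarantee. If a certificate is too sensitive to the marginals, we modify the mechanism so that it has a pointwise better certificate (**Lemma 3**).

In Section 3.2 we consider $m$ items and additive agents. The loss is again bounded independently of $n$, now by $O(\varepsilon^{1/(m+2)}H)$ (**Theorem 2**). The exponent must deteriorate at about this rate (**Theorem 3**). Lipschitz continuity fails already for three items, and with logarithmically many items every mechanism can be forced to have regret $\Omega(n\varepsilon H)$.

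Section 4 gives two applications. We determine the sample complexity of correlation-robust single-item auctions up to a constant factor, and find that it is logarithmic in $n$ (**Theorem 4**). We also obtain auctions that tolerate adaptive corruption of the bids (**Corollary 1**).

**Related Work.** The closest result is Theorem 4 of [MMPT23], which to our knowledge is the best previous bound for general marginals. It applies to every objective and leaves the mechanism unchanged. We treat revenue only, and we change the mechanism, which is necessary (Section 3.3).

Bei et al. [BGLT19] give constant-factor approximations when the marginals are known exactly. For identical marginals, He and Li [HL22] and Zhang [Zha21] show that second-price auctions with random reserves are optimal under regularity conditions. Their results hold for two agents [Zha21], or among mechanisms that serve only a highest bidder. Dual certificates are the standard tool of this literature, and we borrow them from it. What we add is a bound on the certificates of general instances, where no description of the optimal mechanism is known. Other forms of limited knowledge are studied in [GW24, BCT+26].

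For independent agents, robustness to misspecified priors is studied in [CD17, BCD20, GJZ21]. There the errors do accumulate: the nearly matching bounds of Guo et al. [GJZ21] depend on the sum of the agents' Kolmogorov errors. Similarly, learning an optimal auction for independent agents to within $\eta H$ takes $\widetilde\Theta(n/\eta^2)$ samples per agent [GHZ19].

Our multi-item upper bound uses some agents only as sources of information, as in Ronen's lookahead auction [Ron01]. It selects them by repeated peeling, an idea used for geometric coresets in [AHY08].

## 2 Preliminaries

There are $n$ agents and $m$ items. Values for item $j$ lie in $[0,h_j]$, and $H=\sum_j h_j$. A type is a vector of item values, and valuations are additive. Types belong to a finite set $\mathcal T\subset\prod_j[0,h_j]$ that contains $0$. None of our bounds depends on $|\mathcal T|$.

**Mechanisms.** On reports $t\in\mathcal T^n$, a mechanism $\mathcal M=(x,p)$ gives item $j$ to agent $i$ with probability $x_{ij}(t)$, where $\sum_i x_{ij}(t)\le1$, and charges her $p_i(t)$. Her utility is $t_i\cdot x_i(t)-p_i(t)$. *All mechanisms in this paper are dominant strategy incentive compatible (DSIC) and ex-post individually rational (IR)*: whatever the others report, a truthful report maximizes an agent's utility and makes it nonnegative.

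We take payments to be nonnegative. This loses nothing, since replacing $p_i(t)$ by $p_i(t)-p_i(0,t_{-i})$ preserves both properties, weakly raises payments, and makes them nonnegative. Thus $Rev(\mathcal M,t)=\sum_i p_i(t)$ lies in $[0,H]$.

**The Seller's Objective.** For marginals $\mathbf D=(\mathcal D_1,\dots,\mathcal D_n)$ on $\mathcal T$, let $\Pi(\mathbf D)$ be the set of their couplings. The guarantee of $\mathcal M$ and the optimal guarantee are
$$G(\mathcal M,\mathbf D)=\min_{\pi\in\Pi(\mathbf D)}\mathbb E_{t\sim\pi}[Rev(\mathcal M,t)],\qquad R(\mathbf D)=\max_{\mathcal M}G(\mathcal M,\mathbf D).$$
Mechanisms and couplings form polytopes, so the minimax theorem allows us to exchange the maximum and the minimum. The *regret* of $\mathcal M$ at $\mathbf D$ is $R(\mathbf D)-G(\mathcal M,\mathbf D)$.

**Statistical Distance.** We call $\mathbf D$ and $\mathbf D'$ *$\varepsilon$-close* if $d_{\mathsf{TV}}(\mathcal D_i,\mathcal D_i')\le\varepsilon$ for all $i$. For one item we also use the Kolmogorov distance $d_{\mathsf K}(P,Q)=\max_z|P([0,z])-Q([0,z])|$, which is at most $d_{\mathsf{TV}}(P,Q)$. The following is the estimate behind the bound of Makur et al.

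**Lemma 1** ([MMPT23, Appendix C]). *If $\mathcal M$ depends on the reports of only $k$ agents, and $\mathbf D,\mathbf D'$ are $\varepsilon$-close, then $G(\mathcal M,\mathbf D')\ge G(\mathcal M,\mathbf D)-k\varepsilon H$.*

To see this, pass each coordinate of a profile with marginals $\mathbf D'$ through an optimal coupling of $\mathcal D_i'$ and $\mathcal D_i$. The probability that any of the $k$ relevant coordinates changes is at most $k\varepsilon$.

**Single-Item Auctions.** When $m=1$, write $\mathcal T=\{0=z_0<\dots<z_K\}$. An allocation rule $x$ is *monotone* if every $x_i(\cdot,t_{-i})$ is nondecreasing. Its *threshold payments* are
$$p_i(z_a,t_{-i})=\sum_{b=1}^{a}z_b\,\big(x_i(z_b,t_{-i})-x_i(z_{b-1},t_{-i})\big).\tag{1}$$

**Lemma 2** ([Mye81]; see [Elk07] for finite supports). *A monotone rule with threshold payments is DSIC and ex-post IR. Every DSIC and ex-post IR mechanism has a monotone allocation rule and charges at most the threshold payments.*

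For one item we therefore always use threshold payments.

## 3 Robustness of Revenue Guarantees Under Noisy Marginals

This section proves our robustness results and shows where they stop. Omitted proofs appear in Appendix A.

### 3.1 A Single Item

**Definition 1** (Certificate). A *certificate* for $\mathcal M$ consists of a number $c\in[0,H]$ and nonincreasing functions $\mu_i:\mathcal T\to[0,\infty)$ with $\mu_i(z_K)=0$, such that
$$Rev(\mathcal M,t)\ge c-\sum_{i=1}^n\mu_i(t_i)\qquad\text{for all }t\in\mathcal T^n.$$
Its *weight* is $\sum_i\mu_i(0)$.

A certificate shows that $G(\mathcal M,\mathbf D)\ge c-\sum_i\mathbb E_{\mathcal D_i}[\mu_i]$ for every $\mathbf D$, and its weight controls how fast this bound changes with $\mathbf D$. Our key lemma says that a heavy certificate can always be improved.

**Lemma 3** (Repair). *Suppose that a mechanism has a certificate $(c,\mu)$ of weight greater than $2c$. Then some mechanism has a certificate $(c,\mu')$ of strictly smaller weight, with $\mu_i'\le\mu_i$ pointwise for all $i$.*

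The idea is to reduce the mechanism's reliance on one agent. When she bids low, we look for a substitute buyer by making offers at ascending prices. We then run the old mechanism as if she, and everyone who received an offer, had bid the accepted price. Whatever these fictitious bids win is sold to the substitute. Capping the substitute's bid has a cost, while raising the bids of those who refused brings a gain. A potential function selects an agent for whom the balance is always favorable.

*Proof.* Let $\mathcal M=(x,p)$ be the mechanism and let $w_j=\mu_j(0)$. For each agent with $w_j>0$ define
$$\theta_j=\min\{z\in\mathcal T:\mu_j(z)<w_j/2\}.$$
This minimum exists and is positive. Number these agents $1,\dots,k$ so that $\theta_1\le\dots\le\theta_k$. The remaining agents have $\mu_j\equiv0$.

*Choosing the agent.* For $s\in[k]$ let
$$\Psi_s=\sum_{l<s}\mu_l(\theta_s)+w_s+\frac12\sum_{s<l\le k}w_l,$$
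and let $i$ maximize $\Psi_i$. By the assumption on the weight,
$$\Psi_i\ge\Psi_1\ge\tfrac12\textstyle\sum_l w_l>c.\tag{2}$$
The quantity $\Psi_s-w_s/2$ is nonincreasing in $s$. Indeed, in passing from $s$ to $s+1$, no term $\mu_l(\theta_s)$ increases, and $w_s/2$ is replaced by $\mu_s(\theta_{s+1})<w_s/2$. For $s<i$ this gives $\Psi_s-w_s/2\ge\Psi_i-w_i/2\ge\Psi_s-w_i/2$. Hence
$$w_s\le w_i\qquad\text{for all }s<i.\tag{3}$$

*The new rule.* Call $t_i$ *low* if $\mu_i(t_i)=w_i$. The low values form a proper initial segment of $\mathcal T$. If $t_i$ is not low, set $x'(t)=x(t)$. If $t_i$ is low, proceed as follows.

1. Scan the agents $j\in[k]\setminus\{i\}$ in increasing order, with prices $r_j=\max\{\theta_i,\theta_j\}$. Stop at the first agent $s$ with $t_s\ge r_s$, and call her the *substitute*. If there is none, allocate nothing.
2. Let $J=\{1,\dots,s\}\cup\{i\}$. Obtain $\hat t$ from $t$ by setting all coordinates in $J$ to $r_s$.
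3. Set $x'_l(t)=x_l(\hat t)$ for $l\notin J$, and $x'_s(t)=\sum_{l\in J}x_l(\hat t)$. The other agents in $J$ receive nothing.

The total allocation is at most one.

*Incentives and payments.* Agent $i$ receives nothing at low values and $x_i(t)$ otherwise, so her allocation is monotone. By (1), she pays at least $p_i(t)$ when $t_i$ is not low. At such profiles the other agents face the same allocation curves as before, and so they pay the same.

Now let $t_i$ be low, take $l\ne i$, and fix $t_{-l}$. Whether the scan reaches $l$ does not depend on $t_l$.

- If it does, then $l$ receives nothing below $r_l$, and a constant amount at or above $r_l$. She pays $r_l$ per unit.
- If it does not, then the result of the scan is independent of $t_l$. Either there is no substitute and $l$ always receives nothing, or $l\notin J$. In the latter case she faces the curve $x_l(\cdot,\hat t_{-l})$ and pays $p_l(\hat t)$.

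So $x'$ is monotone and defines a mechanism $\mathcal M'$. When $t_i$ is not low, $Rev(\mathcal M',t)\ge Rev(\mathcal M,t)$. When $t_i$ is low and there is a substitute, individual rationality of $\mathcal M$ at $\hat t$ gives
$$Rev(\mathcal M',t)=\sum_{l\notin J}p_l(\hat t)+r_s\sum_{l\in J}x_l(\hat t)\ \ge\ Rev(\mathcal M,\hat t)\ \ge\ c-\sum_{l\notin J}\mu_l(t_l)-\sum_{l\in J}\mu_l(r_s).\tag{4}$$

*The new certificate.* For profiles with $t_i$ low, define
$$\Delta(t)=c-\sum_{l\ne i}\mu_l(t_l)-Rev(\mathcal M',t).$$
We claim that $\Delta(t)<w_i$. An agent $l$ who is scanned and has $t_l<r_l$ satisfies
$$\mu_l(t_l)\ge\mu_l(\theta_i)\ \text{ if }l<i,\qquad \mu_l(t_l)\ge w_l/2\ \text{ if }l>i.\tag{5}$$
There are three cases.

If the substitute is $s<i$, then $r_s=\theta_i\ge\theta_s$. By (4), (5) and (3),
$$\Delta(t)\le\mu_i(\theta_i)+\mu_s(\theta_i)<\frac{w_i}2+\frac{w_s}2\le w_i.$$

If the substitute is $s>i$, then $r_s=\theta_s$. By (4), (5) and $\mu_s(\theta_s)<w_s/2$,
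$$\Delta(t)<\sum_{l<s}\mu_l(\theta_s)+\frac{w_s}2-\sum_{l<i}\mu_l(\theta_i)-\frac12\sum_{i<l<s}w_l=\Psi_s-\Psi_i+w_i\le w_i.$$

If there is no substitute, then by (5) and (2),
$$\Delta(t)\le c-\sum_{l<i}\mu_l(\theta_i)-\frac12\sum_{i<l\le k}w_l=c-\Psi_i+w_i<w_i.$$

This proves the claim. Since $\mathcal T$ is finite, some $w'\in[0,w_i)$ is at least every $\Delta(t)$, and at least $\mu_i(z)$ for every $z$ that is not low. Set $\mu_i'=\min\{\mu_i,w'\}$, and $\mu_l'=\mu_l$ for $l\ne i$. Then $(c,\mu')$ is a certificate for $\mathcal M'$ of smaller weight. ∎

Certificates are also rich enough to capture every guarantee.

**Lemma 4.** *For all $\mathcal M$ and $\mathbf D$, some mechanism has a certificate $(c,\mu)$ with $c-\sum_i\mathbb E_{\mathcal D_i}[\mu_i]\ge G(\mathcal M,\mathbf D)$.*

The two lemmas give our main result.

**Theorem 1** (Robustness for one item). *Let $m=1$. For all marginals $\mathbf D$ and every mechanism $\mathcal M$, there is a mechanism $\widehat{\mathcal M}$ such that, simultaneously for all marginals $\mathbf D'$,*
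$$G(\widehat{\mathcal M},\mathbf D')\ \ge\ G(\mathcal M,\mathbf D)-(\varepsilon_{(1)}+\varepsilon_{(2)})H,$$
*where $\varepsilon_{(1)},\varepsilon_{(2)}$ are the two largest of the distances $d_{\mathsf K}(\mathcal D_i,\mathcal D_i')$, with $\varepsilon_{(2)}=0$ if $n=1$. If all these distances are at most $\varepsilon$, then $|R(\mathbf D)-R(\mathbf D')|\le2\varepsilon H$. If in addition $G(\mathcal M,\mathbf D)\ge\alpha R(\mathbf D)$ for some $\alpha\in[0,1]$, then*
$$G(\widehat{\mathcal M},\mathbf D')\ \ge\ \alpha R(\mathbf D')-2(1+\alpha)\varepsilon H.$$

*Proof.* Take $(c,\mu)$ from Lemma 4. The pairs consisting of a monotone rule and a certificate $(c,\hat\mu)$ for it, with $\hat\mu\le\mu$, form a nonempty polytope. Choose a pair $(\widehat{\mathcal M},\hat\mu)$ of minimum weight, and let $w_i=\hat\mu_i(0)$.

By Lemma 3, $\sum_i w_i\le2c\le2H$. Also $w_i\le c\le H$ for every $i$. Otherwise we could replace $\hat\mu_i$ by $\min\{\hat\mu_i,c\}$, because revenue is nonnegative.

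Each $\hat\mu_i$ is a nonnegative combination of indicators of intervals $[0,z]$, with coefficients that sum to $w_i$. Therefore
$$G(\widehat{\mathcal M},\mathbf D')\ge c-\sum_i\mathbb E_{\mathcal D_i'}[\hat\mu_i]\ge c-\sum_i\mathbb E_{\mathcal D_i}[\hat\mu_i]-\sum_i w_i\,d_{\mathsf K}(\mathcal D_i,\mathcal D_i').$$
Since $\hat\mu\le\mu$, the first two terms on the right total at least $G(\mathcal M,\mathbf D)$. By the two bounds on the $w_i$, the last sum is at most $(\varepsilon_{(1)}+\varepsilon_{(2)})H$. This proves the first claim.

Applying it to an optimal $\mathcal M$, and then exchanging $\mathbf D$ and $\mathbf D'$, proves the second. The third follows from the first two. ∎

Thus the factor $n$ in [MMPT23, Theorem 4] becomes $2$. The mechanism $\widehat{\mathcal M}$ depends on neither $\mathbf D'$ nor $\varepsilon$. It can be found by linear programs of size polynomial in $|\mathcal T|^n$; we do not claim an algorithm that is polynomial in $n$.

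### 3.2 Multiple Items

Lemma 3 relies on types being ordered. With several items we show instead that the seller can ignore almost all of the agents.

**Lemma 5.** *For all marginals $\mathbf D$ and every integer $g\ge1$, some mechanism that depends on the reports of at most $g^{m+1}$ agents has guarantee at least $R(\mathbf D)-3H/g$.*

The proof splits a small set of agents into layers. One layer is never served, and its bids tell the seller what unsold items are worth. The earlier layers face an auction tailored to this information, and the later layers buy the leftovers.

**Theorem 2** (Robustness for $m$ items). *For all marginals $\mathbf D$ and all $\varepsilon\in(0,1]$, there is a mechanism $\mathcal M$ such that, for all $\mathbf D'$ that are $\varepsilon$-close to $\mathbf D$,*
$$G(\mathcal M,\mathbf D')\ge R(\mathbf D)-7\varepsilon^{1/(m+2)}H.$$
*Consequently $|R(\mathbf D)-R(\mathbf D')|\le7\varepsilon^{1/(m+2)}H$, and the regret of $\mathcal M$ at $\mathbf D'$ is at most $14\varepsilon^{1/(m+2)}H$.*

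*Proof.* Apply Lemma 5 with $g=\lfloor\varepsilon^{-1/(m+2)}\rfloor\ge\frac12\varepsilon^{-1/(m+2)}$, and then Lemma 1. The total loss is at most $(3/g+g^{m+1}\varepsilon)H\le7\varepsilon^{1/(m+2)}H$. The consequences follow by exchanging $\mathbf D$ and $\mathbf D'$. ∎

### 3.3 On Tightness

For one item, let every $\mathcal D_i$ be a point mass at $H$, and let $\mathcal D_i'$ move mass $\varepsilon$ to $0$. Then $R(\mathbf D)=H$. All agents may have value $0$ together, so $R(\mathbf D')\le(1-\varepsilon)H$. Hence the constant $2$ in Theorem 1 cannot be replaced by anything below $1$.

The same example shows that the mechanism must be modified. Selling to agent $1$ at price $H$ exactly when everyone bids $H$ is optimal for $\mathbf D$. Under $\mathbf D'$ its guarantee is only $\max\{0,1-n\varepsilon\}H$.

The adversarial choice of correlation is also essential. Suppose agents are independent, all have value $0$, and we move mass $\varepsilon$ of each marginal to $H$. Then the optimal revenue rises by $(1-(1-\varepsilon)^n)H$.

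For several items we have the following lower bounds.

**Theorem 3.** *Let $1/\varepsilon\ge3$ be an integer.*

1. *For every $m\ge2$, there is an instance with $\varepsilon$-close marginals $\mathbf D,\mathbf D'$ such that $R(\mathbf D)-R(\mathbf D')\ge\varepsilon^{1/(m-1)}H/48$.*
2. *For every $m\ge3$, there is an instance with $n\le\lceil720\,\varepsilon^{-1/(m-2)}\rceil/\varepsilon$ agents and $\varepsilon$-close marginals $\mathbf D,\mathbf D'$ such that every mechanism has regret at least $(\varepsilon^{1/(m-2)}/720-\varepsilon)H$ at one of them.*

By the first part, three items rule out a Lipschitz constant that is independent of $n$. In the second part, take $m=2+\lceil\log_2(1/\varepsilon)\rceil$ and let $\varepsilon$ be small. The construction then has $n=\Theta(1/\varepsilon)$ agents and $O(\log n)$ items, and it forces regret $\Omega(H)=\Omega(n\varepsilon H)$.

We do not know whether the best constant in Theorem 1 is $1$, whether a Lipschitz bound holds for two items, or the exact exponent for larger $m$.

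## 4 Applications

We give two applications of Theorem 1, both for a single item.

### 4.1 Learning from Samples

A learner receives $s$ independent samples from each of the unknown marginals $\mathcal D_i$ and outputs a mechanism.

**Theorem 4.** *With $s\ge8\eta^{-2}\ln(2n/\delta)$ samples per agent, a learner can achieve regret at most $\eta H$ with probability at least $1-\delta$. Conversely, let $n\ge2$ and $\eta\le1/96$. Every learner that achieves regret at most $\eta H$ with probability at least $2/3$ for all marginals needs $s=\Omega(\eta^{-2}\log n)$, even when $|\mathcal T|=4$.*

*Proof of the upper bound.* Let $\widetilde{\mathcal D}_i$ be the empirical marginals. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\Pr[d_{\mathsf K}(\mathcal D_i,\widetilde{\mathcal D}_i)>\varepsilon]\le2e^{-2s\varepsilon^2}$. So with probability at least $1-\delta$, all $n$ distances are at most $\eta/4$. Apply Theorem 1, with $\alpha=1$, to a mechanism that is optimal for the empirical marginals. ∎

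The lower bound is proved in Appendix B. For comparison, using Lemma 1 in place of Theorem 1 would require each marginal to accuracy of order $\eta/n$, and hence quadratically many samples in $n$.

Our learner also tolerates bad data. If a fraction $\xi$ of every agent's samples is replaced arbitrarily, each empirical marginal moves by at most $\xi$, so the regret bound grows by at most $4\xi H$.

### 4.2 Corrupted Bids

Suppose an adversary sees the whole profile $t$ and then replaces it by $t'\in\mathcal T^n$, for example by blocking the bids that would have set the price. If each agent is affected with probability at most $\varepsilon$, then the marginals of $t'$ and $t$ are $\varepsilon$-close. Theorem 1 therefore gives the following.

**Corollary 1.** *For all marginals $\mathbf D$, there is an optimal correlation-robust mechanism $\widehat{\mathcal M}$ with the following property. For every $\varepsilon$, if $t$ has marginals $\mathbf D$ and $\Pr[t_i'\ne t_i]\le\varepsilon$ for all $i$, then $\mathbb E[Rev(\widehat{\mathcal M},t')]\ge R(\mathbf D)-2\varepsilon H$.*

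This bound holds even though about $\varepsilon n$ bids may be changed in every realization.

## References

[AHY08] P. K. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 2008.

[BCD20] J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. *EC*, 2020.

[BCT+26] N. Bachrach, Y.-C. Chen, I. Talgam-Cohen, X. Yang, W. Zhang. Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.

[BGLT19] X. Bei, N. Gravin, P. Lu, Z. G. Tang. Correlation-robust analysis of single item auction. *SODA*, 2019.

[Car17] G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.

[CD17] Y. Cai, C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.

[Elk07] E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.

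[GHZ19] C. Guo, Z. Huang, X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

[GJZ21] W. Guo, M. I. Jordan, M. Zampetakis. Robust learning of optimal auctions. arXiv:2107.06259.

[GL18] N. Gravin, P. Lu. Separation in correlation-robust monopolist problem with budget. *SODA*, 2018.

[GW24] N. Gravin, Z. Wang. On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547.

[HL22] W. He, J. Li. Correlation-robust auction design. *Journal of Economic Theory*, 2022.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[MMPT23] A. Makur, M. Mertzanidis, A. Psomas, A. Terzoglou. On the robustness of mechanism design under total variation distance. *NeurIPS*, 2023. arXiv:2310.07809.

[Mye81] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

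[Ron01] A. Ronen. On approximating optimal auctions. *EC*, 2001.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Zha21] W. Zhang. Correlation-robust optimal auctions. arXiv:2105.04697.

## A Proofs missing from Section 3

### A.1 Proof of Lemma 4

The guarantee $G(\mathcal M,\mathbf D)$ is the value of a finite linear program over couplings. By duality, there are functions $\lambda_i:\mathcal T\to\mathbb R$ with
$$\sum_i\lambda_i(t_i)\le Rev(\mathcal M,t)\ \text{ for all }t\in\mathcal T^n,\qquad\sum_i\mathbb E_{\mathcal D_i}[\lambda_i]=G(\mathcal M,\mathbf D).$$
It remains to make them monotone. Let $\bar\lambda_i(z)=\max_{y\le z}\lambda_i(y)$, and let $\phi_i(z)$ be the smallest maximizer. Then $\phi_i$ is nondecreasing and $\phi_i(z)\le z$. Write $\phi(t)=(\phi_i(t_i))_i$.

The rule $x'=x\circ\phi$ is monotone. Let $\mathcal M'=(x',p')$ be the corresponding mechanism. Fix $i$ and $t_{-i}$, and suppress the argument $\phi_{-i}(t_{-i})$. By (1), for every $b\ge1$,
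$$p_i(\phi_i(z_b))-p_i(\phi_i(z_{b-1}))\le z_b\,\big(x_i(\phi_i(z_b))-x_i(\phi_i(z_{b-1}))\big).$$
Summing over $b$ with $z_b\le t_i$ gives $p_i(\phi(t))\le p_i'(t)$. Hence
$$Rev(\mathcal M',t)\ge Rev(\mathcal M,\phi(t))\ge\sum_i\bar\lambda_i(t_i).$$

Set $c=\sum_i\bar\lambda_i(z_K)$ and $\mu_i=\bar\lambda_i(z_K)-\bar\lambda_i$. The last display at $t=(z_K,\dots,z_K)$ gives $c\le H$. Finally,
$$c\ge c-\sum_i\mathbb E_{\mathcal D_i}[\mu_i]=\sum_i\mathbb E_{\mathcal D_i}[\bar\lambda_i]\ge G(\mathcal M,\mathbf D)\ge0.\qquad∎$$

### A.2 Proof of Lemma 5

Let $\Gamma=\prod_j\{h_j/g,2h_j/g,\dots,h_j\}$, so that $|\Gamma|=g^m$. A distribution $\zeta$ on $\Gamma$ *covers* agent $l$ if $z\sim\zeta$ and $t_l\sim\mathcal D_l$ can be coupled so that $t_l\le z$ coordinatewise.

For $A\subseteq[n]$, an *$A$-market* is a joint distribution $\nu$ of $(t_A,z)\in\mathcal T^A\times\Gamma$ in which $t_i\sim\mathcal D_i$ for each $i\in A$. We think of $z$ as a public vector of prices at which the seller can dispose of unsold items. The value of the market is
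$$U(\nu)=\max\ \mathbb E_\nu\Big[\sum_{i\in A}p_i^z(t_A)+\sum_j z_j\Big(1-\sum_{i\in A}x_{ij}^z(t_A)\Big)\Big],$$
where the maximum is over families $(x^z,p^z)_{z\in\Gamma}$ of mechanisms for the agents in $A$.

**Lemma 6.** *For every $A\subseteq[n]$ there is a set $B\subseteq[n]\setminus A$, with $|B|\le g^m$, such that $U(\nu)\ge R(\mathbf D)$ for every $A$-market $\nu$ whose $z$-marginal covers all agents in $B$.*

*Proof.* First suppose that the $z$-marginal of $\nu$ covers every agent outside $A$. Given $z$, draw their types $t_{-A}$ from the covering couplings, independently of each other and of $t_A$. The resulting profile has marginals $\mathbf D$.

Take an optimal mechanism for $\mathbf D$. Define $(x^z,p^z)$ by averaging its allocations and payments for $A$ over $t_{-A}$ given $z$. This is a mechanism for $A$. By individual rationality and $t_l\le z$, the agents outside $A$ together pay at most the $z$-value of what $A$ does not receive. Hence $U(\nu)\ge R(\mathbf D)$.

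Let $C_0$ be the set of $z$-marginals of $A$-markets with $U(\nu)<R(\mathbf D)$. It is convex, because $U$ is a maximum of linear functions. For $l\notin A$, let $C_l$ be the set of distributions that cover $l$, which is also convex. We have shown that these finitely many sets have no common point. They lie in an affine space of dimension $g^m-1$, so by Helly's theorem a subfamily of at most $g^m$ of them has no common point. Let $B$ consist of the agents that appear in this subfamily. ∎

We now prove Lemma 5. Let $A_0=\emptyset$. For $r=1,\dots,g$, let $B_r$ be given by Lemma 6 for $A_{r-1}$, and let $A_r=A_{r-1}\cup B_r$. Put $S=A_g$, so that $|S|\le g^{m+1}$. By the minimax theorem, it suffices to find, for each coupling $\pi$ of $(\mathcal D_i)_{i\in S}$, a mechanism for $S$ with expected revenue at least $R(\mathbf D)-3H/g$ under $\pi$.

Fix $\pi$ and $r$. Let $y_j^r$ be the highest value for item $j$ in $B_r$. Let $a_j^r$ and $b_j^r$ be the highest and second highest values for item $j$ in $S\setminus A_r$. Missing values count as zero. Let $z$ be the least point of $\Gamma$ with $z\ge y^r$.

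The law of $z$ covers every agent in $B_r$. So the $A_{r-1}$-market $(t_{A_{r-1}},z)$ has a family $(x^z,p^z)$ of value at least $R(\mathbf D)$. Define a mechanism for $S$ as follows.

- The agents in $B_r$ determine $z$. They receive nothing and pay nothing.
- The agents in $A_{r-1}$ face $(x^z,p^z)$.
- Each unsold item goes to a second-price auction among $S\setminus A_r$.

The agents in $A_{r-1}$ cannot affect $z$. The agents in $S\setminus A_r$ are additive and cannot affect what is unsold. So this mechanism is DSIC and ex-post IR. Since $z_j\le y_j^r+h_j/g$, its expected revenue is at least
$$R(\mathbf D)-\frac Hg-\mathbb E_\pi\sum_j(y_j^r-b_j^r)_+.\tag{6}$$

We have $a_j^{r-1}=\max\{y_j^r,a_j^r\}$ and $b_j^{r-1}\ge\min\{y_j^r,a_j^r\}$. Adding these gives $y_j^r+a_j^r\le a_j^{r-1}+b_j^{r-1}$. Both $a_j^r$ and $b_j^r$ are nonincreasing in $r$, so
$$(y_j^r-b_j^r)_+\le(a_j^{r-1}-a_j^r)+(b_j^{r-1}-b_j^r).$$
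The sum over $r$ and $j$ telescopes to at most $2H$. Thus for some $r$ the expectation in (6) is at most $2H/g$. ∎

### A.3 Proof of Theorem 3

The following observation is used here and in Appendix B.

**Lemma 7.** *Suppose agent $0$ values only one item, at either $2\beta$ (low) or $4\beta$ (high). Fix types for the other agents such that their values for this item are at most $b\le2\beta$, and the other items generate welfare at most $\sigma$. Let $x$ be the probability that agent $0$ receives her item when she is low. Then revenue is at most $\sigma+b+(2\beta-b)x$ when she is low, and at most $\sigma+4\beta-2\beta x$ when she is high.*

*Proof.* Revenue is welfare minus the agents' utilities, which are nonnegative. The first expression bounds the welfare when she is low. When she is high, welfare is at most $\sigma+4\beta$, and she can secure utility at least $2\beta x$ by reporting low. ∎

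**The common construction.** Fix integers $d\ge1$ and $N\ge2$, and let $\rho=N^{-1/d}/6$. Take a maximal subset of $[0,1/d]^d$ with pairwise $\ell_1$ distances at least $\rho$. The $\ell_1$ balls of radius $\rho$ around its points cover the cube, so it has at least
$$\frac{d^{-d}}{(2\rho)^d/d!}\ge(2e\rho)^{-d}\ge N$$
points. Keep $N$ of them, and append to each a coordinate in $[0,1]$ that makes its sum equal to $1$. We obtain types $y^1,\dots,y^N$ for $d+1$ items whose ranges total $2$. For $a\ne b$,
$$\sum_j\max\{y_j^a,y_j^b\}=1+\tfrac12\|y^a-y^b\|_1\ge1+\rho/2.\tag{7}$$

There are agents $(a,\ell)\in[N]\times[L]$. Those with the same $\ell$ form a *column*. The *welfare of a column* is the sum, over the items, of the highest value in that column.

If every column has welfare at least $\sigma$, then separate second-price auctions among these agents earn at least $\sigma-H/L$. This is because the second largest of $L$ numbers in $[0,h_j]$ is at least their average minus $h_j/L$.

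**Part 1.** Take $d=m-1$, $N=1/\varepsilon$, $H=2$ and $L=\lceil8/\rho\rceil$. Under $\mathbf D'$, every agent is uniform on $\{y^1,\dots,y^N\}$. Under $\mathbf D$, agent $(a,\ell)$ is uniform on $\{y^b:b\ne a\}$. These marginals are $\varepsilon$-close.

Under $\mathbf D'$ all agents can have the same type, so $R(\mathbf D')\le1$. Under $\mathbf D$ no column can consist only of copies of $y^a$, because of agent $(a,\ell)$. By (7), every column then has welfare at least $1+\rho/2$. Therefore
$$R(\mathbf D)\ge1+\frac\rho2-\frac2L\ge1+\frac\rho4=1+\frac{\varepsilon^{1/(m-1)}H}{48}.$$

**Part 2.** Take $d=m-2$, $N=1/\varepsilon-1$, $\beta=\rho/2$ and $L=\lceil720N^{1/d}\rceil$. Add a special item with range $1$, so that $H=3$. Add an agent $0$ who values only the special item, at $4\beta$ with probability $2/5$ and at $2\beta$ otherwise. The number of agents is $NL+1\le L/\varepsilon$.

The types $y^a$ value the special item at $0$. Let $f^a$ be $y^a$ with this value raised to $\beta$. Under $\mathbf D'$, agent $(a,\ell)$ is uniform on $\{y^1,\dots,y^N,f^a\}$. Under $\mathbf D$, her mass at $y^a$ is moved to $f^a$. These marginals are $\varepsilon$-close.

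We first bound the optimal guarantees from below. Offer the special item to agent $0$ at a fixed price, and then sell all unsold items by second-price auctions among the other agents. Every column has welfare at least $1$ from the ordinary items. Under $\mathbf D$, a column either contains two types that differ on the ordinary items, or contains some $f^a$. Its welfare, counting the special item, is therefore at least $1+\beta$. Using price $4\beta$ for $\mathbf D$ and price $2\beta$ for $\mathbf D'$ gives
$$R(\mathbf D)\ge1+\tfrac{11}5\beta-\tfrac3L,\qquad R(\mathbf D')\ge1+2\beta-\tfrac3L.\tag{8}$$

Now fix any mechanism $\mathcal M$. In the *plain* profile $b$, all agents $(a,\ell)$ have type $y^b$. The *flagged* profile $b$ is the same, except that the agents $(b,\ell)$ have type $f^b$. Let $\bar x$ be the probability that agent $0$ receives the special item when she is low, averaged over the $N$ flagged profiles.

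We define two couplings. Each selects every $b\in[N]$ with probability $\varepsilon$. Each uses the remaining event, of probability $\varepsilon$, to complete the marginals. This is possible because the rules below give no type more than its prescribed mass. The remaining event contributes at most $3\varepsilon$ to the revenue.

For $\mathbf D$, use the flagged profile $b$, with agent $0$ independent of $b$. By Lemma 7,
$$G(\mathcal M,\mathbf D)\le1+\beta\Big(\tfrac35(1+\bar x)+\tfrac25(4-2\bar x)\Big)+3\varepsilon=1+\tfrac{11-\bar x}5\beta+3\varepsilon.$$

For $\mathbf D'$, with probability $1/5$ use the flagged profile $b$ with agent $0$ low. Otherwise use the plain profile $b$, with agent $0$ equally likely to be low or high. By Lemma 7,
$$G(\mathcal M,\mathbf D')\le1+\beta\Big(\tfrac15(1+\bar x)+\tfrac45\cdot2\Big)+3\varepsilon=1+\tfrac{9+\bar x}5\beta+3\varepsilon.$$

By (8), the two regrets sum to at least $\beta/5-6/L-6\varepsilon$. So one of them is at least
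$$\frac\beta{10}-\frac3L-3\varepsilon\ \ge\ \frac{N^{-1/d}}{240}-3\varepsilon\ \ge\ \Big(\frac{\varepsilon^{1/(m-2)}}{720}-\varepsilon\Big)H.\qquad∎$$

## B Proofs missing from Section 4

*Proof of the lower bound in Theorem 4.* Let $\mathcal T=\{0,1,2,4\}$, $H=4$, $k=n-1$ and $\gamma=\eta H\le1/24$. Agent $0$ has value $4$ (high) with probability $5/12-\gamma$, and value $2$ (low) otherwise. Agents $1,\dots,k$ have values in $\{0,1\}$. Under $\mathbf D^0$, each of them has value $1$ with probability $1/2$. For $j\in[k]$, the marginals $\mathbf D^j$ raise this probability to $1/2+12\gamma$ for agent $j$ alone.

Selling to agent $0$ at price $2$ shows that $R(\mathbf D^0)\ge2$. For $\mathbf D^j$, use the following mechanism.

- If $t_j\ge1$, offer agent $0$ the price $4$. If she refuses, sell to agent $j$ at price $1$.
- If $t_j=0$, offer agent $0$ the price $4$ with probability $3/4$, and the price $2$ otherwise.

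On the support of the marginals, its revenue is exactly $\frac12+3\cdot\mathbb 1\{t_0=4\}+\frac12t_j$. Hence $R(\mathbf D^j)\ge2+3\gamma$.

Fix any mechanism $\mathcal M$, and let $x=x_0(2,1,\dots,1)$. Lemma 7, with $\beta=1$ and $\sigma=0$, gives three bounds.

- (a) If agents $1,\dots,k$ all have value $0$, and agent $0$ is high with conditional probability $1/2$, then the conditional revenue is at most $2$.
- (b) If only agent $j$ among them has value $1$, and agent $0$ is high with conditional probability $1/3$, then the conditional revenue is at most $2$.
- (c) Suppose they all have value $1$ on an event of probability $1/2$, and agent $0$ is high on a part of it of probability $1/6\pm\gamma$. This event contributes at most $(\frac13\mp\gamma)(1+x)+(\frac16\pm\gamma)(4-2x)=1\pm3\gamma(1-x)$.

A coupling of $\mathbf D^0$ is given by (a) with probability $1/2$, together with (c) with the minus sign. A coupling of $\mathbf D^j$ is given by (a) with probability $1/2-12\gamma$ and (b) with probability $12\gamma$, together with (c) with the plus sign. Thus
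$$G(\mathcal M,\mathbf D^0)\le2-3\gamma(1-x),\qquad G(\mathcal M,\mathbf D^j)\le2+3\gamma(1-x).$$
Regret at most $\gamma$ therefore forces $x\ge2/3$ at $\mathbf D^0$, and $x\le1/3$ at every $\mathbf D^j$.

We finish with a standard second-moment argument (see [Tsy09]). Let $P_j$ be the law of the samples under $\mathbf D^j$, and let $Q=\frac1k\sum_{j=1}^kP_j$. By the previous paragraph, a successful learner distinguishes $P_0$ from $Q$, so $d_{\mathsf{TV}}(P_0,Q)\ge1/3$.

Under $P_0$, the likelihood ratios $dP_j/dP_0$ are independent. Each has mean $1$ and second moment $(1+576\gamma^2)^s$. By Cauchy–Schwarz,
$$\frac49\le4\,d_{\mathsf{TV}}(P_0,Q)^2\le\operatorname{Var}_{P_0}\!\Big(\frac{dQ}{dP_0}\Big)=\frac{(1+576\gamma^2)^s-1}{k}.$$
It follows that $s\ge\ln(1+4k/9)/(576\gamma^2)=\Omega(\eta^{-2}\log n)$. ∎
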